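\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\mm}{\mathbf m}

\begin{document}

\title[Learning Priors in Nonlinear Inverse Problems]{Learning Priors from Indirect Data in Nonlinear Inverse Problems: Polynomial Rates and Entire Inverse Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R30, 62C12, 62C20, 62F15}
\keywords{prior learning, nonlinear inverse problems, empirical Bayes, minimax regret, entire functions}

\begin{abstract}
The prior of a Bayesian inverse problem can be learned from noisy measurements of $n$ earlier unknowns. We determine when the resulting posterior mean can approach the one under the true prior at a polynomial rate in $n$. The state is observed in Gaussian white noise of fixed level. The admissible states form a bounded set with nonempty interior in a Sobolev space above the continuity threshold, and the prior on this set is arbitrary. We prove that a polynomial rate is possible if and only if the inverse of the forward map, assumed bounded, extends to an entire map of finite order on a weaker Sobolev space. Maximum likelihood then achieves such a rate. We apply the result to two problems with the same stability estimate, for unknowns in a ball of $H^\beta(\mathbb T^d)$ with $d\le3$ and $\beta>d/2$. For the source in $-\Delta w+w+w^3=u$, the minimax regret is of exact order $n^{-2\beta/(2\beta+4+d)}$. For a uniformly positive potential in $-\Delta w+uw=1$, with the ball centered at a constant, it is $\exp(-\Theta(\log n/\log\log n))$.
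\end{abstract}

\maketitle

\section{Introduction}

Inverse problems for partial differential equations (PDEs) ask for an unknown function $u$, given a noisy measurement of the state $w=\mathcal G(u)$. The Bayesian approach on function space \cite{Stuart} returns a reconstruction together with its uncertainty. When the noise is not small, both depend strongly on the prior, and it is natural to learn the prior from earlier instances of the same problem.

Earlier unknowns are rarely available. One usually has only their measurements, called indirect data. Akyildiz et al.\ \cite{AGSV} fit generative priors to such data, and Jia et al.\ \cite{JMXY} prove PAC-Bayesian bounds for learned priors. Zhao, Jia and Zhou \cite{ZJZ} construct functional continuous normalizing flows (f-CNFs) and train them as non-Gaussian priors on either kind of data. They observe that indirect data are the harder case, and attribute this to information loss in the forward map, sparse sensors and noise. They do not quantify how many measurements are needed before the learned prior performs like the true one.

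This is the empirical Bayes question of Robbins \cite{Robbins}. For Gaussian denoising in fixed dimension, the maximum likelihood prior \cite{KW} has regret $1/n$ up to logarithmic factors \cite{JZ,SG,CW}. The power of the logarithm in these bounds grows with the dimension, so they do not pass to function spaces. Kang, Polyanskiy and Teh \cite{KPT} study the regret for nonlinear functions of a scalar parameter. In infinite dimensions, Delaigle and Meister \cite{DM} estimate the density of a Gaussian mixture at a polynomial rate under exponential-type decay of the covariance; their upper and lower exponents differ. For a single unknown in a nonlinear PDE, rates are derived from stability estimates \cite{NGW,Nickl}, and one might expect the same estimates to govern prior learning.

In this paper we show that they do not. The deciding property is the behavior of $\mathcal G^{-1}$ in the complex domain, far from any physical state. We work with white noise of fixed level and with arbitrary priors on a set $K$ of states that is bounded in a Sobolev space above the continuity threshold. The contributions are as follows.
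\begin{enumerate}
\item If $K$ has nonempty interior and $\mathcal G^{-1}$ is bounded on $K$, the posterior mean of $u$ can be learned at a polynomial rate exactly when $\mathcal G^{-1}$ is entire of finite order on some weaker Sobolev space (Theorem \ref{thm:main}).
\item For any forward map with states in $K$, maximum likelihood learns the law of the data at the rate for estimating one function in a Sobolev ball, with no logarithmic loss (Theorem \ref{thm:mle}).
\item On tori of dimension at most three, we find the exact order of the minimax regret for a class of semilinear source problems, and the exact order of its logarithm for a Schr\"odinger potential problem (Theorems \ref{thm:source} and \ref{thm:potential}). The two problems satisfy the same two-sided stability estimate, but only the first has a polynomial rate.
\end{enumerate}

Several ingredients are classical. The link between unbiased estimation in Gaussian noise and the backward heat equation goes back to Kolmogorov \cite{Kol}. The duality between two-point lower bounds and approximation appears in \cite{DL,PW}, moment matching in \cite{LNS}, and moment tensors of Gaussian mixtures in \cite{DWYZ}. We also use van de Geer's inequality for convex models \cite{vdG} and offset symmetrization \cite{LRS}.

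Section \ref{sec:setting} introduces the model and the training loss. Section \ref{sec:main} gives the stability estimates and the characterization. Section \ref{sec:pde} treats the PDE examples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Prior Learning from Indirect Data}\label{sec:setting}

\subsection{Basic Setting}

We identify a state with the sequence of its coefficients in an orthonormal basis, divided by the noise level. For $t\ge0$, let $\HH^t$ be the real sequence space with norm $\|w\|_t^2=\sum_{k\ge1}k^{2t}w_k^2$. We write $|\cdot|$ for the $\ell^2$ norm of vectors and tensors. Throughout,
\[
s>\tfrac12,\qquad K\subset\{w:\|w\|_s\le R\}\ \text{is a nonempty Borel set},
\]
and $F$ is a bounded Borel map from $K$ to a real separable Hilbert space $\HH_u$. In an inverse problem, $K$ is the set of admissible states and $F=\mathcal G^{-1}$. Any other quantity of interest is also allowed.

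Let $\mu$ belong to the set $\PP(K)$ of probability measures on $K$. The training data $y_1,\dots,y_n$ and a new measurement $y$ are independent copies of
\[
w+\xi,\qquad (w,\xi)\sim\mu\otimes\gamma,\qquad \gamma=\mathcal N(0,1)^{\otimes\mathbb N}.
\]
Their common law is $P_\mu$. Let $\mu^y$ be the posterior and put $F_\mu(y)=\int F\,d\mu^y$.

\begin{definition}
The \emph{regret} of a reconstruction $\widehat F=\widehat F(y_1,\dots,y_n,y)$ is
\[
\E\|\widehat F-F_\mu(y)\|^2=\E\|\widehat F-F(w)\|^2-\E\|F_\mu(y)-F(w)\|^2,
\]
where $w$ is the state behind $y$. The \emph{minimax regret} is
\[
\RR_n(F)=\inf_{\widehat F}\sup_{\mu\in\PP(K)}\E\|\widehat F-F_\mu(y)\|^2 .
\]
We say that $F$ has a \emph{polynomial rate} if $\RR_n(F)=O(n^{-c})$ for some $c>0$.
\end{definition}

Constants $c,C>0$ may depend on $s,R,K,F$ and on fixed exponents, and hence on the noise level. They never depend on $n$ or on the priors.

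\subsection{The Radon--Nikodym Loss}

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$, and let $w_I$ be the restriction of $w$ to an index set $I$. Then $|w_{I_j}|\le R2^{-js}$ on $K$. Put
\[
B(y)=\frac{R^2}2+R\sum_{j\ge0}2^{-js}|y_{I_j}| .
\]
This function has finite mean under $\gamma$ because $s>1/2$, and it is Lipschitz along $\ell^2$. By Gaussian concentration, $e^B$ belongs to every $L^q(\gamma)$ with $q<\infty$. On $\{B<\infty\}$ define
\[
\LL_w(y)=e^{\langle w,y\rangle-|w|^2/2},\qquad p_\lambda=\int_K\LL_w\,\lambda(dw)
\]
for finite signed measures $\lambda$. For $\mu\in\PP(K)$ we have $p_\mu=dP_\mu/d\gamma$ and
\begin{equation}\label{eq:envelope}
e^{-B}\le p_\mu\le e^B .
\end{equation}

We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, and $h(\mu,\nu)=\|\sqrt{p_\mu}-\sqrt{p_\nu}\|_\gamma$ for the Hellinger distance between the laws of the data. Since $\int\LL_w\LL_{w'}\,d\gamma=e^{\langle w,w'\rangle}$, the component of $p_\lambda$ in the $l$-th Wiener chaos satisfies
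\begin{equation}\label{eq:chaos}
\|p_\lambda^{(l)}\|_\gamma=\frac1{\sqrt{l!}}\Bigl|\int w^{\otimes l}\,\lambda(dw)\Bigr| .
\end{equation}

In \cite{ZJZ}, the logarithm of a Radon--Nikodym derivative is the loss for direct data. We use the same kind of loss on the space of measurements.

\begin{definition}
Let $\mathcal L_n(\nu)=-\frac1n\sum_{i=1}^n\log p_\nu(y_i)$. A \emph{maximum likelihood prior} is any measurable choice of $\widehat\mu\in\PP(K)$ with $\mathcal L_n(\widehat\mu)\le\inf_{\PP(K)}\mathcal L_n+1/n$.
\end{definition}

The map $\nu\mapsto p_\nu(y)$ is weakly continuous on the separable space $\PP(K)$. Hence such a choice exists, and the suprema over priors in Appendix \ref{app:mle} can be taken over a countable set.

Given a sample from $P_\mu$, define
\[
x_\nu=\frac1{\sqrt n}\Bigl(\frac{p_\nu(y_i)}{p_\mu(y_i)}\Bigr)_{i\le n}\in\mathbb R^n,\qquad \mathcal X=\{x_\nu:\nu\in\PP(K)\}.
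\]
Let $N(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $\mathcal X$. The next lemma says that all mixtures over $K$ together obey the entropy bound of a single Sobolev ball.

\begin{lemma}\label{lem:entropy}
For all $\mu\in\PP(K)$ and $\epsilon\ge1/n$, we have $\E\log N(\epsilon)\le C\epsilon^{-1/s}$.
\end{lemma}

\begin{theorem}\label{thm:mle}
Every maximum likelihood prior satisfies
\[
\sup_{\mu\in\PP(K)}\E\,h^2(\mu,\widehat\mu)\le Cn^{-2s/(2s+1)},
\]
where $C$ depends only on $s$ and $R$.
\end{theorem}

Both results are proved in Appendix \ref{app:mle}.

\section{Stability and Learnability of the Posterior Mean}\label{sec:main}

\subsection{Stability with Respect to the Prior}

The first lemma passes from the law of the data to posterior moments. The second passes from moments to polynomials. The third limits what any method can achieve.

\begin{lemma}\label{lem:moments}
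Let $\mu,\nu\in\PP(K)$, $h=h(\mu,\nu)$, and $T_m(y)=\int w^{\otimes m}\,d(\mu^y-\nu^y)$. For $0<\delta<1$ and $0<t<s$,
\begin{align}
\int|T_m|^2\,dP_\mu&\le C_\delta\,m!\,h^{2-2\delta}\qquad\text{for all }m\ge1,\label{eq:moments}\\
\int\|T_1\|_t^2\,dP_\mu&\le Ch^{2(1-t/s)} .\label{eq:first}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $0\le t<s$ and $0<\theta<(s-t)/(s+\frac12)$. For every $m\ge1$, every bounded $m$-linear map $A:(\HH^t)^m\to\HH_u$, and every difference $\lambda$ of two elements of $\PP(K)$,
\[
\Bigl\|\int A(w,\dots,w)\,d\lambda\Bigr\|\le C^m\|A\|\,\Bigl|\int w^{\otimes m}\,d\lambda\Bigr|^\theta .
\]
\end{lemma}

\begin{lemma}\label{lem:twopoint}
If $\mu,\nu\in\PP(K)$ and $\|p_\mu-p_\nu\|_\gamma\le1/n$, then
\[
\Bigl\|\int F\,d(\mu-\nu)\Bigr\|\le\sqrt{8\RR_n(F)}+\frac{\|F\|_\infty}n .
\]
\end{lemma}

\subsection{Characterization of Polynomial Rates}

\begin{definition}\label{def:entire}
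The map $F$ is \emph{entire of finite order on $\HH^t$} if there are $\rho,C\in(0,\infty)$ and symmetric $m$-linear maps $A_m:(\HH^t)^m\to\HH_u$ such that
\[
F(w)=\sum_{m\ge0}A_m(w,\dots,w)\quad(w\in K),\qquad\|A_m\|\le C^{m+1}(m!)^{-1/\rho}.
\]
\end{definition}

By Cauchy's estimates and polarization, this means that $F$ has a holomorphic extension to the whole complexification of $\HH^t$, real on $\HH^t$, with $\|F(z)\|\le C\exp(C\|z\|_t^\rho)$. In particular, the property is invariant under translations.

\begin{theorem}\label{thm:main}
Let $s>1/2$, let $K$ be a bounded Borel subset of $\HH^s$ with nonempty interior, and let $F:K\to\HH_u$ be bounded and Borel. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ has a polynomial rate.
\item[(b)] $F$ is entire of finite order on $\HH^t$ for some $t\in[0,s)$.
\item[(c)] For some $c>0$ and every maximum likelihood prior $\widehat\mu$, the posterior mean $F_{\widehat\mu}(y)$ has regret $O(n^{-c})$, uniformly over $\PP(K)$.
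\end{itemize}
The implication from \textup{(b)} to \textup{(c)} does not need an interior point. With $\rho$ as in Definition \ref{def:entire}, it holds with $c=2s\theta/(2s+1)$ whenever
\begin{equation}\label{eq:theta}
0<\theta<\min\Bigl\{\frac2\rho,\ \frac{s-t}{s+1/2}\Bigr\}.
\end{equation}
\end{theorem}

The proofs are in Appendix \ref{app:main}. No continuity of $F$ is assumed. The prior $\widehat\mu$ does not depend on $F$, so one training run gives a polynomial rate for every quantity that has one.

\begin{remark}\label{rem:direct}
Direct data meet no such obstruction. Let $\mu_n$ be the empirical measure of independent states $w_1,\dots,w_n\sim\mu$. Then
\[
F_{\mu_n}(y)-F_\mu(y)=\frac1{n\,p_{\mu_n}(y)}\sum_{i=1}^n\bigl(F(w_i)-F_\mu(y)\bigr)\LL_{w_i}(y).
\]
For fixed $y$ the summands are independent and centered. By \eqref{eq:envelope}, the regret is at most $4\|F\|_\infty^2n^{-1}\int e^{5B}d\gamma$ for every bounded $F$.
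\end{remark}

\section{Applications to Inverse Problems for PDEs}\label{sec:pde}

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\le3$, let $\beta>d/2$, and let $\HH_u=L^2(\mathbb T^d)$. We use the real trigonometric basis ordered by frequency, so that $H^r(\mathbb T^d)=\HH^{r/d}$ with equivalent norms. The unknown ranges over a closed ball $\mathcal B\subset H^\beta(\mathbb T^d)$ of positive radius. We put $K=\mathcal G(\mathcal B)$ and $s=(\beta+2)/d$.

\subsection{Inverse Source Problem}

Let $g\in C^\infty(\mathbb R)$ be nondecreasing with $g(0)=0$, and let $\mathcal B$ be centered at $0$. Consider
\begin{equation}\label{eq:source}
-\Delta w+w+g(w)=u ,
\end{equation}
a nonlinear periodic version of the first example in \cite{ZJZ}. By monotonicity and the maximum principle, there is a unique bounded weak solution, and $\|w\|_{L^\infty}\le\|u\|_{L^\infty}$. Elliptic regularity and the Moser estimate $\|g(w)\|_{H^r}\le C(\|w\|_{L^\infty})\|w\|_{H^r}$ show that $K$ is bounded in $H^{\beta+2}$. The inverse map $F(w)=(1-\Delta)w+g(w)$ is continuous from $H^{\beta+2}$ to $H^\beta$. Hence $K$ is closed and contains a neighborhood of $0$.

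\begin{theorem}\label{thm:source}
Under these assumptions, the following hold for \eqref{eq:source}.
\begin{itemize}
\item[(i)] The source has a polynomial rate if and only if $g$ agrees with an entire function of finite order on the set $\{w(x):w\in K,\ x\in\mathbb T^d\}$.
\item[(ii)] If $g$ is entire and $|g(z)|\le Ce^{C|z|^2}$ on $\mathbb C$, then for all large $n$,
\[
cn^{-\frac{2\beta}{2\beta+4+d}}\le\RR_n(F)\le Cn^{-\frac{2\beta}{2\beta+4+d}} .
\]
Every maximum likelihood prior achieves the upper bound.
\end{itemize}
\end{theorem}

Part (ii) covers $g(w)=w^3$ and $g(w)=\sinh w$. Its lower bound already holds for Dirac priors. Thus, up to a constant, an arbitrary prior is no harder to learn than one source measured $n$ times. By part (i), the bounded nonlinearity $g(w)=\tanh w$ has no polynomial rate.

\subsection{Inverse Potential Problem}

Let $\mathcal B$ be centered at a constant $u_0>0$, and small enough that $u_-\le u\le u_+$ on $\mathcal B$ for some constants $u_\pm>0$. Consider
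\begin{equation}\label{eq:potential}
-\Delta w+uw=1 .
\end{equation}
The maximum principle gives $1/u_+\le w\le1/u_-$, and elliptic regularity shows that $K$ is bounded in $H^{\beta+2}$. The inverse map $F(w)=(1+\Delta w)/w$ is continuous from the positive functions in $H^{\beta+2}$ to $H^\beta$. Hence $K$ is closed and contains a neighborhood of $1/u_0$.

\begin{theorem}\label{thm:potential}
Under these assumptions, the following hold for \eqref{eq:potential}.
\begin{itemize}
\item[(i)] For all large $n$,
\[
\exp\Bigl(-\frac{C\log n}{\log\log n}\Bigr)\le\RR_n(F)\le\exp\Bigl(-\frac{c\log n}{\log\log n}\Bigr).
\]
Every maximum likelihood prior achieves the upper bound.
\item[(ii)] Let $\chi:(0,\infty)\to\mathbb R$ be continuous and not constant on any neighborhood of $u_0$. Then the reparametrized potential $\chi(u)\in L^2(\mathbb T^d)$, for example $\log u$, has no polynomial rate.
\end{itemize}
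\end{theorem}

\begin{remark}\label{rem:stability}
Both problems satisfy
\begin{equation}\label{eq:stability}
c\|w-w'\|_{H^2}\le\|u-u'\|_{L^2}\le C\|w-w'\|_{H^2}\qquad(u,u'\in\mathcal B).
\end{equation}
For \eqref{eq:source}, monotonicity gives $\|w-w'\|_{L^2}\le\|u-u'\|_{L^2}$, and $g$ is Lipschitz on the range of the states. For \eqref{eq:potential}, use $(-\Delta+u)(w-w')=(u'-u)w'$. So this estimate cannot explain the difference between the two theorems. The difference comes from the pole of $F$ at $w=0$, although all states in \eqref{eq:potential} are bounded away from zero.
\end{remark}

\begin{remark}
The proof of the lower bound in Theorem \ref{thm:potential}(i) uses only a segment of states $\zeta w_0$ on which the unknown is proportional to $1/\zeta$. It therefore also applies to the Darcy problem $-\nabla\cdot(u\nabla w)=f_0\ne0$ with zero Dirichlet data, whenever the admissible coefficients include an interval of multiples of one coefficient.
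\end{remark}

\subsection{Functional Continuous Normalizing Flows as Priors}

Let $\mu_0$ be a centered Gaussian measure on $H^\beta(\mathbb T^d)$ whose trigonometric coefficients are independent and nondegenerate. Let $\pi$ be the nearest-point projection of $H^\beta$ onto $\mathcal B$. As in \cite{ZJZ}, a planar f-CNF is the flow map $f$, over a finite time interval, of
\[
\frac{dv}{d\tau}=\sum_{i=1}^La_i(\tau)\tanh\bigl(\langle v,b_i(\tau)\rangle_{L^2}+c_i(\tau)\bigr),
\]
where $a_i$ and $b_i$ take values in the span of the first $M$ modes. We allow all $L$ and $M$, and all continuous coefficients.

\begin{lemma}\label{lem:flow}
The priors $(\pi\circ f)_\#\mu_0$ are weakly dense in $\PP(\mathcal B)$. In both examples, a maximum likelihood prior can be chosen of the form $(\mathcal G\circ\pi\circ f)_\#\mu_0$.
\end{lemma}

Hence projected f-CNF priors of unrestricted size, trained to near-optimality with $\mathcal L_n$, achieve the upper bounds above. The proofs for this section are in Appendix \ref{app:pde}.

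\section{Conclusion}\label{sec:conclusion}

For white noise observations and bounded state sets with nonempty interior in $\HH^s$, $s>1/2$, a posterior mean can be learned from indirect data at a polynomial rate exactly when the quantity of interest is an entire function of finite order of the state, in a weaker norm. This separates problems that have the same stability estimate. It also separates indirect data from direct data, for which every bounded quantity has regret $O(1/n)$.

The results are worst-case over priors, and their constants depend on the noise level. They do not address sparse sensors, the size of the flow, or the cost of minimizing the loss. For state sets with empty interior we have a sufficient condition and particular lower bounds, but no characterization.

\appendix

\section{Convergence of the Maximum Likelihood Prior}\label{app:mle}

We use two standard facts. First, a polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_{L^4}\le C^k\|Q\|_{L^1}$ with an absolute constant \cite[Chapter 5]{Janson}. Second, by Sudakov's inequality \cite[Chapter 3]{LT}, a bounded set $S\subset\mathbb R^n$ can be covered by at most $\exp(C\Gamma^2/\epsilon^2)$ sets of diameter at most $\epsilon$. Here $\Gamma=\E\sup_{x,x'\in S}\langle Z,x-x'\rangle$, and $Z$ is a standard Gaussian vector.

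\subsection{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
We expand the likelihood in Hermite blocks, bound the Gaussian width of each block, and sum the bounds.

\textbf{Step 1.} For $w$ supported in $I_j$, let $\LL_w^{(m)}$ be the coefficient of $\zeta^m$ in $\LL_{\zeta w}$. It has $L^2(\gamma)$ norm $|w|^m/\sqrt{m!}$. It lies in the $m$-th chaos of the variables $y_{I_j}$, a space of dimension at most $2^{jm}$. For a finitely supported sequence $\mm=(m_j)_{j\ge0}$ of nonnegative integers, put
\[
\LL_w^\mm=\prod_j\LL_{w_{I_j}}^{(m_j)},\qquad|\mm|=\sum_jm_j,\qquad J=\sum_jjm_j,\qquad J'=J-\max_jjm_j .
\]
We have
\[
\sum_m\sup_{w\in K}|\LL_{w_{I_j}}^{(m)}(y)|\le\exp\bigl(R2^{-js}|y_{I_j}|+R^24^{-js}/2\bigr).
\]
So $\LL_w(y)=\sum_\mm\LL_w^\mm(y)$ absolutely and uniformly on $K$ whenever $B(y)<\infty$. Accordingly $x_\nu=\sum_\mm x_\nu^\mm$, where
\[
x_\nu^\mm=\frac1{\sqrt n}\Bigl(\frac{\int\LL_w^\mm(y_i)\,\nu(dw)}{p_\mu(y_i)}\Bigr)_{i\le n}.
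\]
The term with $\mm=0$ does not depend on $\nu$. For each $\mm$, the vectors $x_\nu^\mm$ lie in a subspace $V_\mm$ of dimension at most $2^J$. Let $W_\mm=\E_Z\sup_\nu|\langle Z,x_\nu^\mm\rangle|$, with $Z$ independent of the sample.

\textbf{Step 2.} We claim that for $\mm\ne0$ and a constant $C_0$,
\begin{equation}\label{eq:width}
(\E W_\mm^2)^{1/2}\le c_\mm2^{(\frac12-s)J}\bigl(2^{-J'/8}+n^{-1/4}\bigr),\qquad c_\mm=\prod_j\frac{C_0^{m_j}}{\sqrt{m_j!}} .
\end{equation}
Distribute the indices $j$ with $m_j>0$ into two groups, always adding the weight $jm_j$ to the lighter group. The total weights $J_1,J_2$ differ by at most $\max_jjm_j$. Hence $\min(J_1,J_2)\ge J'/2$.

Let $a(y)\in\mathbb R^{N_1}$ and $b(y)\in\mathbb R^{N_2}$ list orthonormal bases of the two corresponding products of chaos spaces. An empty group contributes the constant $1$. Then $N_i\le2^{J_i}$, and $a$ and $b$ are independent under $\gamma$. For $w\in K$ we can write $\LL_w^\mm=\langle v_1,a\rangle\langle v_2,b\rangle$ with $|v_1||v_2|\le2^{-sJ}\prod_j(R^{m_j}/\sqrt{m_j!})$. Therefore
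\begin{equation}\label{eq:op}
W_\mm\le2^{-sJ}\prod_j\frac{R^{m_j}}{\sqrt{m_j!}}\;\E_Z\|X\|_{\rm op},\qquad X=\frac1{\sqrt n}\sum_{i=1}^nZ_i\frac{a(y_i)b(y_i)^T}{p_\mu(y_i)} .
\end{equation}
Wick's formula gives
\[
\E_Z\|X\|_{\rm op}^4\le\E_Z\operatorname{Tr}(XX^T)^2=\frac1{n^2}\sum_{i,k}\frac{Q(y_i,y_k)}{p_\mu(y_i)^2p_\mu(y_k)^2},
\]
where, with $a'=a(y')$ and $b'=b(y')$,
\[
Q(y,y')=\langle a,a'\rangle^2|b|^2|b'|^2+|a|^2|a'|^2\langle b,b'\rangle^2+\langle a,a'\rangle^2\langle b,b'\rangle^2 .
\]
This is a nonnegative polynomial of degree at most $4|\mm|$, and
\[
\iint Q\,d\gamma\,d\gamma=N_1N_2^2+N_1^2N_2+N_1N_2\le3\cdot2^{2J-J'/2}.
\]

We now use \eqref{eq:envelope}, the Cauchy--Schwarz inequality and the polynomial norm inequality. A summand with $i\ne k$ has expectation at most
\[
\iint e^{B(y)+B(y')}Q\,d\gamma\,d\gamma\le C^{|\mm|}2^{2J-J'/2}.
\]
A summand with $i=k$ has expectation at most
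\[
3\int e^{3B}(|a|^2|b|^2)^2d\gamma\le C^{|\mm|}(N_1N_2)^2 .
\]
Thus $\E\|X\|_{\rm op}^4\le C^{|\mm|}2^{2J}(2^{-J'/2}+1/n)$, and \eqref{eq:op} yields \eqref{eq:width}.

\textbf{Step 3.} Define
\[
\Gamma(\epsilon)=\E_Z\sup\{\langle Z,x-x'\rangle:x,x'\in\mathcal X,\ |x-x'|\le\epsilon\}.
\]
Fix the sample. Let $\Pi$ be the orthogonal projection onto the sum of those $V_\mm$, $\mm\ne0$, for which $\epsilon2^{J/2}\le W_\mm$. The part $\Pi Z$ contributes at most $\epsilon\sqrt{\operatorname{rank}\Pi}$ to $\Gamma(\epsilon)$. The part $Z-\Pi Z$ sees only the other blocks. By Jensen's inequality, each of them contributes at most $2W_\mm$. Hence
\[
\Gamma(\epsilon)\le2\sum_{\mm\ne0}\min\{\epsilon2^{J/2},W_\mm\}.
\]
By \eqref{eq:width} and Minkowski's inequality, $(\E\Gamma(\epsilon)^2)^{1/2}\le2(S_1+S_2)$, where
\[
S_1=\sum_{\mm\ne0}2^{J/2}\min\{\epsilon,c_\mm2^{-sJ-J'/8}\},\qquad
S_2=\sum_{\mm\ne0}2^{J/2}\min\{\epsilon,c_\mm2^{-sJ}n^{-1/4}\}.
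\]

Put $\alpha=1/(2s)<1$. For all $\eta,\kappa,x>0$,
\begin{gather}
\sum_\mm c_\mm^\eta2^{-\kappa J}\le\prod_{j\ge0}(1+C_\eta2^{-\kappa j})<\infty,\label{eq:product}\\
\sum_{J\in\mathbb Z}2^{J/2}\min\{\epsilon,x2^{-sJ}\}\le C\epsilon^{1-\alpha}x^\alpha .\label{eq:geometric}
\end{gather}
The first bound follows by factorizing over $j$. The second follows by summing two geometric series that meet at $2^{sJ}=x/\epsilon$.

To estimate $S_1$, choose $j$ with $m:=m_j\ge1$ and $jm_j$ maximal. Let $\mm'$ be $\mm$ with this entry set to zero. Then $J'=J(\mm')$ and $c_\mm=c_{\mm'}C_0^m/\sqrt{m!}$. For fixed $(m,\mm')$, different values of $j$ give different values of $J=jm+J(\mm')$. We sum over $j$ by \eqref{eq:geometric} and then use \eqref{eq:product}:
\[
S_1\le C\epsilon^{1-\alpha}\sum_{m\ge1}\Bigl(\frac{C_0^m}{\sqrt{m!}}\Bigr)^\alpha\sum_{\mm'}c_{\mm'}^\alpha2^{-\alpha J(\mm')/8}\le C\epsilon^{1-\alpha}.
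\]
For $S_2$, take $\eta=\min\{1,5\alpha/4\}>\alpha$. For $\epsilon\ge1/n$, \eqref{eq:product} gives
\[
S_2\le\epsilon^{1-\eta}n^{-\eta/4}\sum_\mm c_\mm^\eta2^{-(s\eta-\frac12)J}\le C\epsilon^{1-\alpha}.
\]

\textbf{Step 4.} Sudakov's inequality, applied to subsets of $\mathcal X$ of diameter at most $2\epsilon$, gives $\log N(\epsilon)\le\log N(2\epsilon)+C\Gamma(2\epsilon)^2/\epsilon^2$. The set $\mathcal X$ is almost surely bounded, so we can iterate. For $\epsilon\ge1/n$ we obtain
\[
\E\log N(\epsilon)\le C\sum_{l\ge1}(2^l\epsilon)^{-2\alpha}\le C\epsilon^{-1/s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

\begin{proof}
\textbf{Step 1.} Write $P=P_\mu$, and let $P_n$ be the empirical measure of the sample. Put
\[
\psi_\nu=\frac{p_\nu-p_\mu}{p_\nu+p_\mu}\in[-1,1],\qquad\kappa_\nu=\int\frac{(p_\nu-p_\mu)^2}{p_\nu+p_\mu}\,d\gamma\ge h^2(\mu,\nu).
\]
Then $P\psi_\nu=-\kappa_\nu/2$ and $P\psi_\nu^2\le\kappa_\nu$. Comparing $\widehat\mu$ with $(\widehat\mu+\mu)/2$ gives
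\[
-1/n\le P_n\log(1+\psi_{\widehat\mu})\le P_n\psi_{\widehat\mu}.
\]
Consequently,
\[
\tfrac14h^2(\mu,\widehat\mu)\le\tfrac1n+\sup_\nu\bigl[(P_n-P)\psi_\nu-\tfrac14P\psi_\nu^2\bigr].
\]
With $\phi_\nu=\psi_\nu+\psi_\nu^2/8$, the bracket equals $(P_n-P)\phi_\nu-\frac18(P_n+P)\psi_\nu^2$. Also $\phi_\nu^2\le2\psi_\nu^2$. Symmetrization with a second sample and a vector $\varepsilon$ of independent signs bounds the expected supremum by
\begin{equation}\label{eq:offset}
2\,\E\sup_{x\in S}\Bigl[\frac{\langle\varepsilon,x\rangle}{\sqrt n}-\frac{|x|^2}{16}\Bigr],\qquad S=\bigl\{n^{-1/2}(\phi_\nu(y_i))_{i\le n}:\nu\in\PP(K)\bigr\}.
\end{equation}

\textbf{Step 2.} The set $S$ is a $3$-Lipschitz image of $\mathcal X$. Let $\delta=n^{-s/(2s+1)}$ and fix the sample. Split $S$ into at most $N(\delta)$ pieces of diameter at most $3\delta$, and pick a point $x_0$ in each. On its piece, $|x|^2\ge|x_0|^2/2-9\delta^2$. Hoeffding's lemma gives
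\[
\E_\varepsilon\exp\Bigl(\frac n{16}\Bigl[\frac{\langle\varepsilon,x_0\rangle}{\sqrt n}-\frac{|x_0|^2}{32}\Bigr]\Bigr)\le1 .
\]
So the maximum of this last bracket over the chosen points has expectation at most $16n^{-1}\log N(\delta)$.

We bound the increments $x-x_0$ by Dudley's chaining \cite[Chapter 11]{LT}. The chain is stopped at a scale of order $1/n$, using $|\langle\varepsilon,x\rangle|\le\sqrt n|x|$. Hence \eqref{eq:offset} is at most
\[
C\,\E\Bigl[\delta^2+\frac{1+\log N(\delta)}n+\frac1{\sqrt n}\int_{1/n}^\delta\sqrt{\log N(\epsilon)}\,d\epsilon\Bigr].
\]
By Lemma \ref{lem:entropy} and $s>1/2$, this is at most $C\delta^2$.
\end{proof}

\section{Stability and the Characterization Theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:moments}}

\begin{proof}
Put $q=p_\mu-p_\nu$ and $f=\sqrt{p_\mu}-\sqrt{p_\nu}$. Let $D$ be the gradient in $y$, so that $D^mp_\mu=p_\mu\int w^{\otimes m}d\mu^y$.

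\textbf{Step 1.} Fix $\eta\in(0,1)$. By \eqref{eq:envelope}, $q^2\le4|f|^{2-2\eta}e^{2B}$. H\"older's inequality then gives $\|q\|_\gamma\le Ch^{1-\eta}$. By \eqref{eq:chaos}, the chaos components of $q$ satisfy $\|q^{(l)}\|_\gamma\le\min\{\|q\|_\gamma,2R^l/\sqrt{l!}\}$. Hence
\[
\frac{\|D^mq\|_\gamma^2}{m!}=\sum_l\binom lm\|q^{(l)}\|_\gamma^2\le\|q\|_\gamma^{2-2\eta}\sum_l2^l\Bigl(\frac{2R^l}{\sqrt{l!}}\Bigr)^{2\eta}\le C\|q\|_\gamma^{2-2\eta},
\]
uniformly in $m$.

We have $p_\mu T_m=D^mq-q\int w^{\otimes m}d\nu^y$ and $R^m\le e^{R^2/2}\sqrt{m!}$. It follows that
\[
\frac{|T_m|}{\sqrt{m!}}\le C\min\{1,e^BY\},\qquad Y=\frac{|D^mq|}{\sqrt{m!}}+|q| .
\]
By H\"older's inequality again,
\[
\frac1{m!}\int|T_m|^2dP_\mu\le C\int Y^{2-2\eta}e^{3B}d\gamma\le C\|Y\|_\gamma^{2-2\eta}\le Ch^{2(1-\eta)^3}.
\]
Choosing $\eta$ with $(1-\eta)^3=1-\delta$ proves \eqref{eq:moments}.

\textbf{Step 2.} For \eqref{eq:first} we may assume $0<h<1$. Put $N=h^{-1/s}$, so that the required bound is $CN^{2t}h^2$. The coordinates $k>N$ contribute at most $4R^2N^{2t-2s}=4R^2N^{2t}h^2$. The coordinates $k\le\sqrt N$ contribute at most $CN^th^{2-t/s}=CN^{2t}h^2$, by \eqref{eq:moments} with $2\delta=t/s$.

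Let $I$ be the finite set of remaining coordinates, and let $D_I$ be the gradient in these coordinates. On $K$ we have $|w_I|^2\le R^2N^{-s}=R^2h$. Moreover,
\[
D_I^2\sqrt{p_\mu}=\sqrt{p_\mu}\Bigl[\frac12\int w_I^{\otimes2}d\mu^y-\frac14\Bigl(\int w_I\,d\mu^y\Bigr)^{\otimes2}\Bigr],
\]
and likewise for $\nu$. Thus $\|D_I^2f\|_\gamma\le2R^2h$. Expand $f$ in Hermite polynomials of $y_I$ and use $l\le1+l(l-1)$. This gives
\[
\|D_If\|_\gamma^2\le\|f\|_\gamma^2+\|D_I^2f\|_\gamma^2\le Ch^2 .
\]
Finally, $\sqrt{p_\mu}\,(T_1)_I=2D_If-f\int w_I\,d\nu^y$. So the coordinates in $I$ also contribute at most $CN^{2t}h^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

\begin{proof}
Let $T=\int w^{\otimes m}d\lambda$. The integral to be estimated is the sum, over $j_1,\dots,j_m\ge0$, of
\[
U=\int A(w_{I_{j_1}},\dots,w_{I_{j_m}})\,d\lambda .
\]
Put $J=j_1+\dots+j_m$. Since $\|w_{I_j}\|_t\le R2^{-(s-t)j}$, we have $\|U\|\le2R^m\|A\|2^{-(s-t)J}$.

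In coordinates, $U$ is a sum of $2^J$ distinct entries of $T$, each multiplied by a vector of norm at most $\|A\|2^{t(J+m)}$. By Cauchy--Schwarz, $\|U\|\le2^{tm}\|A\|2^{(t+1/2)J}|T|$.

The geometric mean of the two bounds, with weights $1-\theta$ and $\theta$, is at most $C^m\|A\||T|^\theta2^{-\kappa J}$. Here $\kappa=s-t-\theta(s+\frac12)>0$. The sum of $2^{-\kappa J}$ over $j_1,\dots,j_m$ is $(1-2^{-\kappa})^{-m}$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:twopoint}}

\begin{proof}
The total variation distance between $P_\mu^{\otimes n}$ and $P_\nu^{\otimes n}$ is at most $\frac n2\|p_\mu-p_\nu\|_{L^1(\gamma)}\le\frac12$. Let
\[
\Lambda=\int\|F_\mu-F_\nu\|^2\min(p_\mu,p_\nu)\,d\gamma .
\]
For any reconstruction, $\|\widehat F-F_\mu\|^2+\|\widehat F-F_\nu\|^2\ge\frac12\|F_\mu-F_\nu\|^2$. So its regrets under $\mu$ and $\nu$ add up to at least $\Lambda/4$. Hence $\Lambda\le8\RR_n(F)$. Finally,
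\[
\Bigl\|\int F\,d(\mu-\nu)\Bigr\|=\Bigl\|\int(F_\mu p_\mu-F_\nu p_\nu)\,d\gamma\Bigr\|\le\sqrt\Lambda+\|F\|_\infty\|p_\mu-p_\nu\|_{L^1(\gamma)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Clearly (c) implies (a). Step 1 shows that (b) implies (c). Steps 2--5 show that (a) implies (b).

\textbf{Step 1.} Let $\theta<\theta'$ both satisfy \eqref{eq:theta}, and define $\delta$ by $(1-\delta)\theta'=\theta$. Lemma \ref{lem:poly} with $\lambda=\mu^y-\nu^y$ gives
\[
\|F_\mu(y)-F_\nu(y)\|\le\sum_{m\ge1}C^m(m!)^{-1/\rho}|T_m(y)|^{\theta'}.
\]
By \eqref{eq:moments} and the inequalities of Minkowski and Jensen,
\[
\|F_\mu-F_\nu\|_{L^2(P_\mu)}\le h(\mu,\nu)^\theta\sum_{m\ge1}C^m(m!)^{\theta'/2-1/\rho}\le Ch(\mu,\nu)^\theta .
\]
Take $\nu=\widehat\mu$ and apply Theorem \ref{thm:mle} and Jensen's inequality.

\textbf{Step 2.} Assume (a). Translating states and data by a fixed element of $\HH^s$ does not change the regret. So we may assume that $K$ contains the ball $\{\|w\|_s\le r\}$ for some $r>0$. Lemma \ref{lem:twopoint} and the boundedness of $F$ give $\theta\in(0,1)$ such that
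\[
\Bigl\|\int F\,d(\mu-\nu)\Bigr\|\le C\|p_\mu-p_\nu\|_\gamma^\theta\qquad\text{for all }\mu,\nu\in\PP(K).
\]

Let $\lambda$ be a finitely supported signed measure on $K$, with total variation $\|\lambda\|$. If $\lambda(K)=0$, then $\lambda=\frac12\|\lambda\|(\mu-\nu)$ for some $\mu,\nu\in\PP(K)$. Therefore
\begin{equation}\label{eq:interp}
\Bigl\|\int F\,d\lambda\Bigr\|\le C\|\lambda\|^{1-\theta}\|p_\lambda\|_\gamma^\theta .
\end{equation}
For general $\lambda$, apply this to $\lambda-\lambda(K)\delta_0$. Since $\lambda(K)=\int p_\lambda\,d\gamma$, we have $|\lambda(K)|\le\min\{\|\lambda\|,\|p_\lambda\|_\gamma\}$. Thus \eqref{eq:interp} holds for all such $\lambda$.

\textbf{Step 3.} Fix a unit vector $e\in\HH_u$. No constant below depends on $e$. With $a=(1-\theta)/\theta$, \eqref{eq:interp} implies, for each integer $j\ge0$,
\[
\Bigl|\int\langle F,e\rangle\,d\lambda\Bigr|\le C2^{aj}\|p_\lambda\|_\gamma+C2^{-j}\|\lambda\| .
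\]
Apply the Hahn--Banach theorem to the subspace of pairs $(p_\lambda,\lambda)$ in $L^2(\gamma)\oplus\ell^1(K)$, and then take $\lambda=\delta_w$. We obtain $\varphi_j\in L^2(\gamma)$ with
\[
\|\varphi_j\|_\gamma\le C2^{aj},\qquad\sup_{w\in K}\Bigl|\langle F(w),e\rangle-\int\varphi_j\LL_w\,d\gamma\Bigr|\le C2^{-j}.
\]

Put $\varphi_{-1}=0$ and $G_j(w)=\int(\varphi_j-\varphi_{j-1})\LL_w\,d\gamma$. On $K$ we then have $\langle F,e\rangle=\sum_jG_j$ and $|G_j|\le C2^{-j}$. The chaos expansion of $\varphi_j-\varphi_{j-1}$ gives
\[
G_j(w)=\sum_{m\ge0}A_{j,m}(w,\dots,w),
\]
with symmetric tensors satisfying $\sum_mm!\,|A_{j,m}|^2=\|\varphi_j-\varphi_{j-1}\|_\gamma^2$. Let $\|\cdot\|_{(t)}$ denote the multilinear operator norm on the complexification of $\HH^t$. Then
\begin{equation}\label{eq:zero}
\|A_{j,m}\|_{(0)}\le C2^{aj}(m!)^{-1/2}.
\end{equation}

\textbf{Step 4.} We claim that
\begin{equation}\label{eq:ess}
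\|A_{j,m}\|_{(s)}\le C^{m+1}2^{-j/2}.
\end{equation}
Take a real $v$ with $\|v\|_s\le r$, and put $G(\zeta)=\sum_mA_{j,m}(v,\dots,v)\zeta^m$. Then $|G|\le C2^{-j}$ on $[-1,1]$. By \eqref{eq:zero}, $G$ is entire, and $|G|\le C_\varrho2^{aj}$ on the disc of any radius $\varrho>1$.

Expand $G=\sum_lb_l\mathsf T_l$ in Chebyshev polynomials. The coefficients satisfy $|b_l|\le2\sup_{[-1,1]}|G|$. By Bernstein's estimate \cite[Theorem 8.1]{Tref}, they also satisfy $|b_l|\le2\varrho^{-l}\sup_{|\zeta|\le\varrho}|G|$. Choose $\kappa=1/(2+2a)$ and $\varrho=6^{1/\kappa}$. The geometric mean of the two bounds gives
\[
|b_l|\le C(2^{-j})^{1-\kappa}(2^{aj}\varrho^{-l})^\kappa=C2^{-j/2}6^{-l}.
\]
Since $|\mathsf T_l|\le3^l$ on the unit disc, $|G|\le C2^{-j/2}$ there. Cauchy's estimate yields $|A_{j,m}(v,\dots,v)|\le C2^{-j/2}$. Rescaling, polarization and complexification cost factors of at most $r^{-m}$, $m^m/m!$ and $2^m$. This proves \eqref{eq:ess}.

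\textbf{Step 5.} Let $\eta=1/(2+4a)$ and $t=(1-\eta)s<s$. By multilinear complex interpolation \cite[Theorem 4.4.1]{BL}, $\|A\|_{(t)}\le\|A\|_{(0)}^\eta\|A\|_{(s)}^{1-\eta}$ for every multilinear form $A$. So \eqref{eq:zero} and \eqref{eq:ess} give
\[
\|A_{j,m}\|_{(t)}\le C^{m+1}2^{-j/4}(m!)^{-\eta/2}.
\]
Hence $A_m^e=\sum_jA_{j,m}$ satisfies $\|A_m^e\|_{(t)}\le C^{m+1}(m!)^{-\eta/2}$. The double series over $j$ and $m$ converges absolutely on $\HH^t$. Therefore
\[
\langle F(w),e\rangle=\sum_mA_m^e(w,\dots,w)\qquad\text{for all }w\in K .
\]

Extend $A_m^e$ to all $e\in\HH_u$ by scaling. These symmetric forms are determined by $\langle F,e\rangle$, because $K$ contains a ball of $\HH^s$ about $0$ and $\HH^s$ is dense in $\HH^t$. So they depend linearly on $e$. By the Riesz theorem, $A_m^e=\langle A_m,e\rangle$ for $\HH_u$-valued maps $A_m$ with the same bounds. This is (b), with $\rho=2/\eta$.
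\end{proof}

\section{Proofs for the PDE Examples}\label{app:pde}

\subsection{Proof of Theorem \ref{thm:source}}

\begin{proof}
Put $t=2/d$. Then $1/2<t<s$ and $\HH^t=H^2\subset L^\infty$.

\textbf{Step 1.} We prove (i). If $\tilde g$ is a real entire function of finite order, then $w\mapsto(1-\Delta)w+\tilde g(w)$ is entire of finite order on $\HH^t$. So the condition is sufficient, by Theorem \ref{thm:main}.

Conversely, a polynomial rate gives an entire extension $\widetilde F$ of finite order on some $\HH^{t_1}$, and we may take $t\le t_1<s$. For a constant $\zeta$, let $\tilde g(\zeta)$ be the spatial mean of $\widetilde F(\zeta)-\zeta$. This function is entire of finite order and equals $g$ near $0$. Thus $\widetilde F(w)=(1-\Delta)w+\tilde g(w)$ on a small ball of $\HH^s$, and hence on all of $\HH^s$. It follows that $g(w)=\tilde g(w)$ for every $w\in K$.

\textbf{Step 2.} We prove the upper bound in (ii). The Taylor coefficients of $g$ satisfy $|g_m|\le C^m/\sqrt{m!}$ for $m\ge1$. Fix $t'\in(1/2,t)$. Point evaluations are uniformly bounded on $\HH^{t'}$. Let $\|T_m\|_{t'}$ be the norm in the $m$-fold Hilbert tensor power of $\HH^{t'}$. H\"older's inequality and $\|T_m\|_s\le2R^m$ give
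\[
\sup_{x\in\mathbb T^d}\Bigl|\int w(x)^m\,d(\mu^y-\nu^y)\Bigr|\le C^m\|T_m(y)\|_{t'}\le C^m|T_m(y)|^{1-t'/s}.
\]
Choose $\delta$ with $(1-\delta)(1-t'/s)=1-t/s$. Use \eqref{eq:first} for the term $(1-\Delta)w$ and \eqref{eq:moments} for the terms of $g(w)$. We obtain
\[
\|F_\mu-F_\nu\|_{L^2(P_\mu)}\le Ch^{1-t/s}\Bigl(1+\sum_{m\ge1}C^m(m!)^{-t'/(2s)}\Bigr)\le Ch^{1-t/s}.
\]
By Theorem \ref{thm:mle} and Jensen's inequality, the regret of $F_{\widehat\mu}$ is at most
\[
Cn^{-2(s-t)/(2s+1)}=Cn^{-2\beta/(2\beta+4+d)}.
\]

\textbf{Step 3.} For the lower bound, let $N=\lfloor c_0n^{1/(2s+1)}\rfloor$. Consider the states with $w_k=\pm(n+1)^{-1/2}$ for $k\le N$ and $w_k=0$ for $k>N$. They lie in $K$ if $c_0$ is small. Under the prior $\delta_w$, the target is $F(w)$, and the data are $n+1$ measurements of $w$.

Given $\widehat F$, let $\widehat w$ minimize $\|F(\cdot)-\widehat F\|$ among these states. By \eqref{eq:stability}, $\|\widehat w-w\|_t\le C\|\widehat F-F(w)\|$. For uniformly random signs, any rule gets each sign wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)$. Hence
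\[
\RR_n(F)\ge cN^{2t+1}/n\ge cn^{-2(s-t)/(2s+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:potential}}

\begin{proof}
\textbf{Step 1.} We prove the lower bound in (i). Let $\zeta_0=1/u_0$. For some $\eta>0$, the set $K$ contains the constant states $\zeta\in[\zeta_0,\zeta_0+\eta]$, and $F(\zeta)=1/\zeta$. For $k\ge1$ put
\[
\zeta_i=\zeta_0+\frac{i\eta}k,\qquad\lambda=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki\delta_{\zeta_i}.
\]
Then $\lambda$ is a difference of two elements of $\PP(K)$, and its moments of order less than $k$ vanish. By \eqref{eq:chaos}, $\|p_\lambda\|_\gamma^2\le4e^{R^2}R^{2k}/k!$. On the other hand,
\[
\int\frac{d\lambda}\zeta=2^{1-k}\,\frac{k!\,(\eta/k)^k}{\zeta_0\zeta_1\cdots\zeta_k}\ge e^{-Ck}.
\]
Take $k=\lceil3\log n/\log\log n\rceil$. For large $n$ we have $\|p_\lambda\|_\gamma\le1/n$. Lemma \ref{lem:twopoint} gives $\sqrt{8\RR_n(F)}\ge e^{-Ck}-C/n$, which is the required bound.

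\textbf{Step 2.} For the upper bound, put
\[
F^{[k]}(w)=u_-(1+\Delta w)\sum_{l=0}^{k-1}(1-u_-w)^l .
\]
On $K$ we have $0\le1-u_-w\le1-u_-/u_+$, so $\sup_K\|F-F^{[k]}\|\le Ce^{-ck}$. The map $F^{[k]}$ is a polynomial of degree at most $k$ from $H^2=\HH^{2/d}$ to $L^2$. Its multilinear coefficients have norm at most $C^k$. Lemma \ref{lem:poly} and \eqref{eq:moments} with $\delta=1/2$ give, for a fixed $\theta\in(0,1)$,
\[
\|F_\mu-F_\nu\|_{L^2(P_\mu)}^2\le Ce^{-ck}+C^k\bigl(k!\,h(\mu,\nu)\bigr)^\theta .
\]
Theorem \ref{thm:mle} gives $\E\,h(\mu,\widehat\mu)^\theta\le Cn^{-\theta/4}$. Take $k=\lfloor\log n/(8\log\log n)\rfloor$. For large $n$ we have $k!\le n^{1/8}$, so the regret is at most $Ce^{-ck}+C^kn^{-\theta/8}$. Since $C^k=n^{o(1)}$, this proves (i).

\textbf{Step 3.} Suppose that $\chi(u)$ has a polynomial rate. By Theorem \ref{thm:main}, the map $w\mapsto\chi(F(w))$ has an entire extension. Restrict it to the states $w=b+a\cos x_1$. This gives an entire $L^2$-valued function of $(a,b)\in\mathbb C^2$. Its Taylor series converges absolutely in $L^2$ on every polydisc. So for almost every $x$, the series defines an entire scalar function of $(a,b)$.

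By comparison at rational points and continuity, for almost every $x$ this scalar function equals
\[
\chi\Bigl(\frac{1-a\cos x_1}{b+a\cos x_1}\Bigr)
\]
for all real $(a,b)$ near $(0,1/u_0)$. Fix such an $x$ with $\cos x_1\ne0$, and change variables affinely. We obtain an entire function $\Psi$ on $\mathbb C^2$ with $\Psi(z_1,z_2)=\chi(z_1/z_2)$ for real $z$ near $(1,1/u_0)$. By the identity theorem, $\Psi(\zeta z)=\Psi(z)$ for all $\zeta\in\mathbb C$ and $z\in\mathbb C^2$. Taking $\zeta=0$ shows that $\Psi$ is constant. Then $\chi$ is constant near $u_0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}

\begin{proof}
We use contractions and shears, as is common in the control of neural ODEs \cite{RZ}. Since $\pi$ is continuous and fixes $\mathcal B$, it suffices to approximate by measures $f_\#\mu_0$ a probability measure with finitely many atoms $u_1,\dots,u_q$, all of them trigonometric polynomials.

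Choose a mode $k_0$ that occurs in no atom. Choose thresholds $r_1<\dots<r_{q-1}$ so that, under $\mu_0$, the coefficient $v_{k_0}$ falls in the $l$-th interval with probability equal to the mass of $u_l$. For large $M$, run the following three fields in turn, each for unit time:
\begin{itemize}
\item $\dot v_k=-M\tanh v_k$ for $k\le M$, $k\ne k_0$;
\item $\dot v=\frac12(u_1+u_q)+\frac12\sum_{l<q}(u_{l+1}-u_l)\tanh\bigl(M(v_{k_0}-r_l)\bigr)$;
\item $\dot v_{k_0}=-M\tanh v_{k_0}$.
\end{itemize}
Each field is planar; a constant field is a unit with $b_i=0$. Multiplying each by a continuous bump in time of integral one makes the coefficients continuous and leaves the flow map unchanged.

Let $M\to\infty$. The first stage sends the part of $v$ outside the mode $k_0$ to zero in $H^\beta$, by dominated convergence. The second adds $u_l$ when $v_{k_0}$ lies in the interior of the $l$-th interval. The third removes $v_{k_0}$. The output therefore converges almost surely to a random function with the required law. This proves density.

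Finally, $\mathcal G:\mathcal B\to L^2$ is continuous by \eqref{eq:stability}. When $B(y)<\infty$, the map $w\mapsto\LL_w(y)$ is bounded and $\ell^2$-continuous on $K$. Hence $\nu\mapsto\mathcal L_n(\mathcal G_\#\nu)$ is weakly continuous on $\PP(\mathcal B)$. Its infimum equals $\inf_{\PP(K)}\mathcal L_n$, because $F$ is a continuous inverse of $\mathcal G$. Fix a dense sequence of projected flow priors, and select the first one whose loss is within $1/n$ of the infimum.
\end{proof}

\end{document}
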